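\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Saddle points of Dynkin games under constrained $g$-expectation with non-monotone rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dynkin game evaluated by a constrained Backward Stochastic Differential Equation (BSDE) in a Brownian filtration. The generator and the constraint function are Lipschitz. The rewards $L\le U$ are square integrable and c\`adl\`ag, and $U$ has no upward jumps. H.~Wu found a saddle point for bounded continuous rewards with $L$ increasing. We remove monotonicity and boundedness. A saddle point exists if $L$ has no downward jumps and the constraint satisfies a one-sided condition in $y$, which holds for every constraint on $z$ alone, convex or not. If the constraint always excludes some value of $z$, the jumps of $L$ may be arbitrary. The usual hitting time can fail to be optimal for the maximizer, but under these assumptions it becomes optimal after a change on an event of arbitrarily small probability. An example shows that the one-sided condition cannot be dropped. For continuous rewards with $U$ a square integrable semimartingale, we also identify the value as the smallest solution of a constrained reflected BSDE.
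\end{abstract}

\noindent{\bf Keywords:} Ambiguity, Baire category, constrained BSDE, Dynkin game, saddle point.

\section{Introduction}

Zero-sum stopping games go back to Dynkin \cite{Dy}. In continuous time they were solved by martingale methods, for instance by Lepeltier and Maingueneau \cite{LM}, and through BSDEs with two reflecting barriers by Cvitani\'c and Karatzas \cite{CK}. This paper concerns the existence of saddle points when the reward is evaluated under ambiguity and subject to a constraint.

The game has the following form. Let $\cT_\theta$ be the set of stopping times between a stopping time $\theta$ and a finite horizon $T$. The maximizer chooses $\tau\in\cT_\theta$, the minimizer chooses $\sigma\in\cT_\theta$, and the reward is
\[
R(\tau,\sigma)=L_\tau1_{\{\tau\le\sigma\}}+U_\sigma1_{\{\sigma<\tau\}}.
\]
If $J_\theta(\tau,\sigma)$ is the evaluation of this reward at time $\theta$, the lower and upper values are
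\begin{equation}\label{values}
\underline V_\theta=\esssup_{\tau\in\cT_\theta}\essinf_{\sigma\in\cT_\theta}J_\theta(\tau,\sigma),\qquad
\overline V_\theta=\essinf_{\sigma\in\cT_\theta}\esssup_{\tau\in\cT_\theta}J_\theta(\tau,\sigma).
\end{equation}
A pair $(\tau^*,\sigma^*)$ is a saddle point if
\begin{equation}\label{saddle}
J_\theta(\tau,\sigma^*)\le J_\theta(\tau^*,\sigma^*)\le J_\theta(\tau^*,\sigma)\qquad\text{for all }\tau,\sigma\in\cT_\theta.
\end{equation}

Wu \cite{Wu} considered two nonlinear evaluations. The first is the $g$-expectation. His result for it has since been extended to jumps by Dumitrescu, Quenez and Sulem \cite{DQS}, to integrable data by Bayraktar and Yao \cite{BY2}, to irregular rewards by Grigorova, Imkeller, Ouknine and Quenez \cite{GIOQ}, and to rewards with no semimartingale between them by Klimsiak and Rzymowski \cite{KR}.

The second is the $g_\Gamma$-expectation of Peng and Xu \cite{Pe,PX2}. It is the smallest supersolution of a BSDE under a constraint $\phi(t,Y_t,Z_t)=0$, or in financial terms a superhedging price with constrained portfolios. It is the increasing limit of the $(g+n\phi)$-expectations. Since their Lipschitz constants tend to infinity, the results above do not cover it. Theorem 3.2 of \cite{Wu} states that the limits $(\bar\tau,\bar\sigma)$ of the hitting times of the penalized games form a saddle point, if the rewards are nonnegative, bounded and continuous and $L$ is \emph{increasing}. Under the last assumption the maximizer loses nothing by waiting until $T$.

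Without that assumption the difficulty lies with the maximizer, whose criterion is only lower semicontinuous. Karatzas and Kou \cite{KK} and Peng and Xu \cite{PX2} describe the value of the one-player problem. For suprema of expectations, optimal stopping times are obtained in \cite{BY1} under left continuity of the reward uniformly over the family, and in \cite{ETZ} under weak compactness and uniform continuity; see \cite{BY3} for a related game. A constraint need not provide such uniformity. Perninge \cite{Per} studies stopping of BSDEs with constrained jumps, where the penalty works against the stopper, as it does against our minimizer.

We work with Lipschitz $g,\phi$ and square integrable c\`adl\`ag rewards $L\le U$, where $U$ has no upward jumps. Put $\Gamma_t(y)=\{z:\phi(t,y,z)=0\}$. Our main result, Theorem \ref{main}, gives a saddle point in each of two cases:
\begin{itemize}
\item[(a)] $L$ has no downward jumps, and $\Gamma_t(y)=\R^d$ implies $\Gamma_t(y')=\R^d$ for $y'\le y$. This includes all continuous rewards with any constraint on $z$ alone.
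\item[(b)] $\Gamma_t(y)\ne\R^d$ always, as with position limits, a ban on short sales or an incomplete market. Here $L$ may jump in any way, although without a constraint a downward jump can prevent existence.
\end{itemize}
No convexity is assumed. Theorem \ref{sharp} shows that $\bar\tau$ itself may fail to be optimal, and that a saddle point may fail to exist if the condition on $\Gamma$ in (a) is omitted. Theorem \ref{rbsde} and Remark \ref{nonsemi} address the question, left open in \cite[Remark 3.4]{Wu}, of whether the value solves a reflected BSDE.

The penalization scheme and the treatment of the minimizer follow \cite{Wu}. The new step concerns the maximizer. Once the constraint excludes some $z$, he needs to follow a nearly optimal rule only on a suitable event of small probability. Nearly optimal stopping times are therefore dense in a complete metric space, and Baire's theorem gives optimal ones.

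Section 2 collects the facts on BSDEs that we use and one fact on Brownian motion. Section 3 contains the results and their proofs.

\section{BSDE, reflected BSDE and constrained BSDE}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,P)$, with augmented filtration $(\cF_t)_{t\le T}$. We write $S^2$ for the adapted c\`adl\`ag processes with $\E\sup_t|Y_t|^2<\infty$, and $H^2$ for the progressive processes with $\E\int_0^T|Z_t|^2dt<\infty$. A progressive function $f(\omega,t,y,z)$ is \emph{standard} if $f(\cdot,0,0)\in H^2$ and, for a constant $\mu>0$,
\[
|f(t,y,z)-f(t,y',z')|\le\mu(|y-y'|+|z-z'|).
\]
For stopping times $\theta\le\nu\le T$ and $\xi\in L^2(\cF_\nu)$, we put $\cE^f_{\theta,\nu}[\xi]=Y_\theta$, where $(Y,Z)$ is the unique square integrable solution \cite{PP} of $dY=-f(t,Y,Z)dt+Z\cdot dW$ on $[0,\nu]$ with $Y_\nu=\xi$.

\begin{definition}
A process $Y\in S^2$ is an \emph{$f$-supersolution} on $[\theta,\nu]$ if there are $Z\in H^2$ and a nondecreasing $A\in S^2$ such that
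\[
dY_t=-f(t,Y_t,Z_t)dt+Z_t\cdot dW_t-dA_t\qquad\text{on }(\theta,\nu].
\]
With $+dA_t$ in place of $-dA_t$, it is an \emph{$f$-subsolution}. In both cases $Y$ determines $Z$ on $(\theta,\nu]$.
\end{definition}

\begin{pro}\label{basic}
Let $f$ be standard.
\begin{itemize}
\item[(i)] $\cE^f_{\theta,\nu}[\xi]$ is nondecreasing in $f$ and $\xi$, and $\cE^f_{\theta,\nu}=\cE^f_{\theta,\gamma}\circ\cE^f_{\gamma,\nu}$ for $\theta\le\gamma\le\nu$.
\item[(ii)] There is $C=C(\mu,T)$ such that
\[
\big|\cE^f_{\theta,\nu}[\xi]-\cE^f_{\theta,\nu'}[\xi']\big|^2\le
C\,\E\Big[|\xi-\xi'|^2+\int_{\nu\wedge\nu'}^{\nu\vee\nu'}\big(|f(s,0,0)|^2+|\xi|^2+|\xi'|^2\big)ds\,\Big|\,\cF_\theta\Big].
\]
In particular, $\cE^f_{\theta,\nu_n}[\xi_n]\to\cE^f_{\theta,\nu}[\xi]$ in $L^2$ if $\nu_n\to\nu$ a.s.\ and $\xi_n\to\xi$ in $L^2$.
\item[(iii)] $Y\in S^2$ is an $f$-supersolution on $[\theta,\nu]$ if and only if $Y_\gamma\ge\cE^f_{\gamma,\gamma'}[Y_{\gamma'}]$ for all stopping times $\theta\le\gamma\le\gamma'\le\nu$. The same holds for subsolutions, with $\le$.
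\item[(iv)] Let $(Y^n,Z^n,A^n)$ be continuous $f$-supersolutions on $[0,T]$ with $A^n_0=0$. Suppose $Y^n\uparrow Y$ and $\E\sup_t|Y_t|^2<\infty$. Then $Y$ is an $f$-supersolution, $Z^n$ converges to its integrand in $L^1(dt\otimes dP)$, and $\sup_n\E A^n_T<\infty$.
\end{itemize}
\end{pro}

Parts (i) and (ii) follow from the comparison theorem and the a priori estimate in \cite{EPQ}. For (ii), note that a solution kept constant after $\nu$ has generator $f(s,y,z)-f(s,\xi,0)1_{\{s>\nu\}}$. Parts (iii) and (iv) are Peng's decomposition theorem and monotonic limit theorem \cite{Pe}. To obtain (iii) on a stochastic interval, use the generator $f1_{(\theta,\nu]}$, and extend $Y$ by $\E[Y_\theta|\cF_t]$ before $\theta$ and by $Y_\nu$ after $\nu$.

The solution of the unconstrained game is known; see \cite{KR}. We derive the form that we need from the following theorem of Hamad\`ene, Hassani and Ouknine \cite{HHO} (see also \cite[Theorem 4.2]{HW}). Let $f$ be standard, and let $L,U\in S^2$ satisfy $L<U$ and $L_-<U_-$. Then there are $X\in S^2$, an a.s.\ square integrable $Z$, and nondecreasing c\`adl\`ag adapted $K^\pm$ with
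\begin{equation}\label{drbsde}
\begin{gathered}
dX=-f(t,X,Z)dt+Z\cdot dW-dK^++dK^-,\qquad X_T=L_T,\qquad L\le X\le U,\\
\int_0^T(X_{t-}-L_{t-})dK^+_t=\int_0^T(U_{t-}-X_{t-})dK^-_t=0.
\end{gathered}
\end{equation}

\begin{pro}\label{free}
Let $f$ be standard and let $L\le U$ belong to $S^2$. There is $X\in S^2$ with $L\le X\le U$ and $X_T=L_T$ that has the following properties. For $\theta\in\cT_0$ and $\eps>0$ put
\[
\tau^\eps=\inf\{t\ge\theta:X_t\le L_t+\eps\},\qquad
\sigma^\eps=\inf\{t\ge\theta:X_t\ge U_t-\eps\}\wedge T.
\]
Then $X$ is an $f$-subsolution on $[\theta,\tau^\eps]$ and an $f$-supersolution on $[\theta,\sigma^\eps]$. For some $C=C(\mu,T)$ and all $\tau,\sigma\in\cT_\theta$,
\begin{equation}\label{epsopt}
\cE^f_{\theta,\tau\wedge\sigma^\eps}[R(\tau,\sigma^\eps)]-C\eps\le X_\theta\le
\cE^f_{\theta,\tau^\eps\wedge\sigma}[R(\tau^\eps,\sigma)]+C\eps.
\end{equation}
Thus $X_\theta$ is the value of the game under $\cE^f$. If $L$ and $U$ are continuous, so is $X$.
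\end{pro}

\begin{proof}
Suppose first that \eqref{drbsde} has a solution. Then $K^+$ is constant on $[\theta,\tau^\eps]$ and $K^-$ is constant on $[\theta,\sigma^\eps]$. Localizing $Z$ and using Proposition \ref{basic}(ii),(iii), we get the sub- and supersolution properties. They imply \eqref{epsopt}, because right continuity gives
\[
R(\tau^\eps,\sigma)\ge X_{\tau^\eps\wedge\sigma}-\eps,\qquad R(\tau,\sigma^\eps)\le X_{\tau\wedge\sigma^\eps}+\eps.
\]
A downward jump of $X$ requires $X_-=L_-$, and an upward jump requires $X_-=U_-$. Neither jump can occur between continuous barriers.

In general, let $X^\delta$ solve \eqref{drbsde} with barriers $L$ and $U+\delta$. Since $X^\delta$ is the value of a game, $0\le X^\delta-X^{\delta'}\le C\delta$ for $0<\delta'<\delta$. So $X^\delta$ decreases uniformly to a process $X$ as $\delta\downarrow0$. If $C\delta\le\eps/2$, then $X^\delta>L+\eps$ on $[\theta,\tau^\eps)$ and $X^\delta<U-\eps/2$ on $[\theta,\sigma^\eps)$. Hence $X^\delta$ satisfies the respective inequalities of Proposition \ref{basic}(iii) on $[\theta,\tau^\eps]$ and $[\theta,\sigma^\eps]$. These pass to the limit, and \eqref{epsopt} follows as before.
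\end{proof}

From now on we assume:
\begin{itemize}
\item[(A1)] $g$ and $\phi$ are standard with constant $\mu$, and $\phi\ge0$.
\item[(A2)] $L,U\in S^2$, $L\le U$, and $U_t\le U_{t-}$ for all $t\in(0,T]$.
\end{itemize}
Any progressively measurable closed constraint set in $\R\times\R^d$ is covered: take for $\phi$ the distance to the set, truncated at $1$.

\begin{definition}
Put $g_n=g+n\phi$ and $\cE^n=\cE^{g_n}$ for $n\ge0$. The \emph{$g_\Gamma$-expectation} is
\[
\cE^{g,\phi}_{\theta,\nu}[\xi]=\lim_{n\to\infty}\uparrow\cE^n_{\theta,\nu}[\xi]\in(-\infty,+\infty].
\]
\end{definition}

Call a $g$-supersolution \emph{constrained} if $\phi(t,Y_t,Z_t)=0$ a.e. Peng \cite{Pe} proved that $\cE^{g,\phi}_{\cdot,T}[\xi]$ is the smallest constrained supersolution with terminal value $\xi$, whenever one exists. In \cite{Wu} it is assumed that
\begin{equation}\label{normal}
g(t,y,0)=\phi(t,y,0)=0.
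\end{equation}
In that case a constrained supersolution exists for every bounded $\xi$, and the horizon $\nu$ may be replaced by $T$. We use \eqref{normal} only in examples and remarks.

The last ingredient is a process built from a real Brownian motion $w$ and constants $\delta>0$, $M>3\delta$, $\lambda>0$. It starts at $h_0=2\delta$ in a drift phase and evolves as follows.
\begin{itemize}
\item In a \emph{drift phase}, $dh=dw+\lambda\,du$ until $h$ reaches $\delta$ or $3\delta$. At $\delta$ it is absorbed. At $3\delta$ a betting phase begins.
\item In a \emph{betting phase}, $dh=\lambda\,dw$ until $h$ reaches $2\delta$ or $M$. At $M$ it is absorbed. At $2\delta$ a drift phase begins.
\end{itemize}
Thus $\delta\le h\le M$, and the drift acts only while $h\le3\delta$.

\begin{pro}\label{bet}
The number of phases is a.s.\ finite. For fixed $\delta$, $M$ and $u>0$, the probability that $h_u=M$ tends to $1$ as $\lambda\to\infty$.
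\end{pro}

\begin{proof}
We use the strong Markov property at the start of each phase. A betting phase ends at $M$ with probability $p=\delta/(M-2\delta)$, whatever $\lambda$ is. This gives the first claim. Its mean duration is $\delta(M-3\delta)/\lambda^2$. A drift phase ends at $3\delta$ within time $2\delta/\lambda$ if the increment of $w$ stays in $(-\delta,\delta)$ for that long, and the probability of this tends to $1$. Considering the first $r$ pairs of phases, we get $\liminf_{\lambda\to\infty}\operatorname{Prob}(h_u=M)\ge1-(1-p)^r$ for every $r$.
\end{proof}

\section{Dynkin's game under ambiguity with constraints}

Fix a stopping time $\theta$. We study \eqref{values} with
\[
J_\theta(\tau,\sigma)=\cE^{g,\phi}_{\theta,\tau\wedge\sigma}[R(\tau,\sigma)]=\sup_nJ^n_\theta(\tau,\sigma),\qquad
J^n_\theta(\tau,\sigma)=\cE^n_{\theta,\tau\wedge\sigma}[R(\tau,\sigma)].
\]
Let $X^n,\tau_n^\eps,\sigma_n^\eps$ be given by Proposition \ref{free} for $f=g_n$. By comparison, $X^n$ increases to an optional process $X$ with $L\le X\le U$. Both $\tau_n^\eps$ and $\sigma_n^\eps$ increase as $\eps\downarrow0$. The first increases with $n$ and the second decreases with $n$. We can therefore define the stopping times
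\begin{equation}\label{times}
\rho_n=\tau_n^{1/n},\qquad\bar\tau=\lim_n\uparrow\rho_n,\qquad
\sigma_n=\lim_{\eps\downarrow0}\uparrow\sigma_n^\eps,\qquad\bar\sigma=\lim_n\downarrow\sigma_n.
\end{equation}
Note that $\tau_n^\eps\le\bar\tau$ for all $n$ and $\eps$. For continuous rewards, $\bar\tau$ and $\bar\sigma$ are the limits of the first times at which $X^n$ meets $L$ and $U$. They are then the stopping times of \cite{Wu}.

We begin with the minimizer. The passage to the limit in $n$ below is the one in \cite{Wu}, and it does not need $L$ to be monotone.

\begin{thm}\label{value}
Under (A1) and (A2), $\underline V_\theta=\overline V_\theta=X_\theta$, and $J_\theta(\tau,\bar\sigma)\le X_\theta$ for all $\tau\in\cT_\theta$.
\end{thm}

\begin{proof}
Since $J\ge J^n$ for every $n$, we have $\overline V_\theta\ge\underline V_\theta\ge X_\theta$. It remains to prove the last assertion.

Fix $\tau$ and $n$, and let $\eps\downarrow0$. If $\tau\le\sigma_n^\eps$ for some $\eps$, then $R(\tau,\sigma_n^\eps)$ eventually equals $L_\tau=R(\tau,\sigma_n)$. Otherwise $\sigma_n\le\tau$, and $R(\tau,\sigma_n^\eps)$ converges to $U_{\sigma_n}$ or $U_{\sigma_n-}$. By (A2), both are at least $R(\tau,\sigma_n)$. So \eqref{epsopt} and Proposition \ref{basic} give
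\[
J^k_\theta(\tau,\sigma_n)\le J^n_\theta(\tau,\sigma_n)\le X^n_\theta\le X_\theta\qquad(k\le n).
\]
As $\sigma_n\downarrow\bar\sigma$, right continuity of $U$ gives $R(\tau,\sigma_n)\to R(\tau,\bar\sigma)$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

For the maximizer we use one of two conditions, each required for $dt\otimes dP$-a.e.\ $(t,\omega)$:
\begin{itemize}
\item[(H)] If $L_t\le y'\le y\le U_t$ and $\Gamma_t(y)=\R^d$, then $\Gamma_t(y')=\R^d$.
\item[(H$^+$)] $\Gamma_t(y)\ne\R^d$ for every $y\in[L_t,U_t]$.
\end{itemize}
Condition (H) follows from (H$^+$). It also holds whenever $\Gamma$ does not depend on $y$. Define the stopping times
\[
\alpha=\inf\Big\{t\ge\theta:\int_\theta^t1_{\{\Gamma_s(X_s)\ne\R^d\}}ds>0\Big\}\wedge T,\qquad\beta=\alpha\wedge\bar\tau.
\]
The integrand is progressive, since it suffices to test rational $z$. Put $\Omega_0=\{\alpha<\bar\tau\}\in\cF_\beta$ and
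\[
\cC=\{\tau\in\cT_\theta:\ \tau>\beta\text{ on }\Omega_0,\ \ \tau=\beta\text{ off }\Omega_0\}.
\]
This set contains $\bar\tau$. We identify a.s.\ equal stopping times and give $\cC$ the metric $P(\tau\ne\tau')$. It is complete. Indeed, by the Borel--Cantelli lemma a Cauchy sequence has a subsequence that is a.s.\ eventually constant, and its limit belongs to $\cC$.

\begin{thm}\label{main}
Assume (A1), (A2) and one of the following:
\begin{itemize}
\item[(a)] (H) holds and $L_t\ge L_{t-}$ for all $t\in(0,T]$;
\item[(b)] (H$^+$) holds.
\end{itemize}
Then there is a dense $G_\delta$ subset of $\cC$ such that $(\tau^*,\bar\sigma)$ is a saddle point for every $\tau^*$ in it. In particular, for each $\eps>0$ there is a saddle point $(\tau^*,\bar\sigma)$ with $P(\tau^*\ne\bar\tau)<\eps$.
\end{thm}

\begin{proof}
In case (b) we have $\alpha=\theta$. So in both cases (H) holds and $L$ has no downward jump on $(\theta,\alpha]$. Put
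\[
\eta=X_\beta1_{\Omega_0}+L_\beta1_{\Omega_0^c}.
\]
We also need a lower bound for all evaluations. Apply Proposition \ref{basic}(ii) to $g$, with $\xi'=0$ and $\nu'$ equal to the initial time, and use $\cE^m\ge\cE^0$. This gives a constant $C$ such that the continuous process
\[
\Lambda_t=C\,\E\Big[\sup_s(L_s^2+U_s^2)+\int_0^T|g(s,0,0)|^2ds\,\Big|\,\cF_t\Big]^{1/2}
\]
satisfies
\begin{equation}\label{floor}
J^m_\gamma(\tau,\sigma)\ge-\Lambda_\gamma\qquad\text{for all }m\ge0,\ \gamma\in\cT_0,\ \tau,\sigma\in\cT_\gamma.
\end{equation}

\medskip\noindent\emph{Step 1. The game before $\beta$.} We show that
\begin{equation}\label{before}
X_\theta\le\cE^0_{\theta,\sigma\wedge\beta}\big[U_\sigma1_{\{\sigma<\beta\}}+\eta1_{\{\sigma\ge\beta\}}\big]\qquad(\sigma\in\cT_\theta).
\end{equation}
For a.e.\ $t\in(\theta,\alpha)$ we have $\Gamma_t(X_t)=\R^d$, hence $\phi(t,X^n_t,\cdot)\equiv0$ by (H). So $X^n$ is a $g$-subsolution on $[\theta,\alpha\wedge\rho_n]$. With $\gamma_n=\sigma\wedge\alpha\wedge\rho_n\uparrow\sigma\wedge\beta$, this gives $X^n_\theta\le\cE^0_{\theta,\gamma_n}[X^n_{\gamma_n}]$.

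On $\{\sigma\wedge\alpha<\bar\tau\}$ we eventually have $\gamma_n=\sigma\wedge\alpha$, so $X^n_{\gamma_n}\to X_{\sigma\wedge\alpha}$. This limit is at most $U_\sigma$ if $\sigma<\beta$, and equals $\eta$ otherwise. On the complement, $\sigma\ge\beta=\bar\tau$, $\eta=L_{\bar\tau}$ and $\gamma_n=\rho_n$. Since $0\le X^n_{\rho_n}-L_{\rho_n}\le1/n$, the limit there is either $L_{\bar\tau}$, or $L_{\bar\tau-}$ with $\theta<\bar\tau\le\alpha$. Both are at most $\eta$. Proposition \ref{basic} now yields \eqref{before}.

\medskip\noindent\emph{Step 2. Reduction to a density statement.} For $\tau\in\cC$ put
\[
G^m(\tau)=\essinf_{\sigma\in\cT_\beta}J^m_\beta(\tau,\sigma),\qquad
\Phi(\tau)=\inf_m\E\big[(\eta-G^m(\tau))^+\wedge1\big].
\]
The variables $G^m(\tau)$ increase with $m$ and lie in $[-\Lambda_\beta,U_\beta]$. They equal $\eta$ off $\Omega_0$.

Suppose that $\Phi(\tau)=0$, so that $\lim_mG^m(\tau)\ge\eta$. For $\sigma\in\cT_\theta$, Proposition \ref{basic}(i) applied at $\sigma\wedge\beta$ gives
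\[
J^m_\theta(\tau,\sigma)\ge\cE^0_{\theta,\sigma\wedge\beta}\big[U_\sigma1_{\{\sigma<\beta\}}+G^m(\tau)1_{\{\sigma\ge\beta\}}\big].
\]
Letting $m\to\infty$ and using \eqref{before}, we get $J_\theta(\tau,\sigma)\ge X_\theta$. By Theorem \ref{value}, $(\tau,\bar\sigma)$ is then a saddle point. So it suffices to show that $\{\Phi=0\}$ is a dense $G_\delta$.

By Proposition \ref{basic}(ii), for each $m$ there is an integrable $\Theta_m$, not depending on $\tau,\tau',\sigma$, with
\[
|J^m_\beta(\tau,\sigma)-J^m_\beta(\tau',\sigma)|^2\le\E[\Theta_m1_{\{\tau\ne\tau'\}}|\cF_\beta].
\]
The same bound holds for $|G^m(\tau)-G^m(\tau')|^2$. Thus $\Phi$ is an infimum of continuous functions, and the sets $\{\Phi<1/r\}$, $r\ge1$, are open. By Baire's theorem it is enough to prove that they are dense. We fix $\tau\in\cC$ and $\eps>0$, and construct $\tau'\in\cC$ with
\begin{equation}\label{goal}
P(\tau'\ne\tau)<3\eps,\qquad\Phi(\tau')<4\eps.
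\end{equation}

\medskip\noindent\emph{Step 3. Choice of excluded values of $z$.} Consider the random set
\[
\Sigma_n=\{t\in(\beta,\tau\wedge\rho_n]:\Gamma_t(X^n_t)\ne\R^d\}.
\]
On $\Omega_0$ we have $\beta=\alpha<\tau\wedge\bar\tau$. By the definition of $\alpha$, the times $t\in(\beta,\tau\wedge\bar\tau)$ with $\Gamma_t(X_t)\ne\R^d$ then have positive Lebesgue measure. Each of them belongs to $\Sigma_n$ for all large $n$, because $\phi$ is continuous in $y$. By Fatou's lemma, $\operatorname{Leb}(\Sigma_n)>0$ for all large $n$, a.s.\ on $\Omega_0$. Fix $n$ such that
\[
P\big(\Omega_0\cap\{\operatorname{Leb}(\Sigma_n)=0\}\big)<\eps,\qquad\E[X_\beta-X^n_\beta]<\eps.
\]
Put $k=(n+1)\mu$, which is a Lipschitz constant of $g_n$.

Let $Z^n$ be the integrand of the subsolution $X^n$ on $[\theta,\rho_n]$, and let $(q_i)$ enumerate $\mathbb Q^d$. Let $\Sigma_{n,j}$ be the set of $t\in\Sigma_n$ for which some $i\le j$ satisfies
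\begin{equation}\label{excluded}
\phi(t,X^n_t,q_i)\ge2/j,\qquad0<|Z^n_t-q_i|\le j.
\end{equation}
The complement of $\Gamma_t(X^n_t)$ is open, so $\Sigma_{n,j}\uparrow\Sigma_n$. Fix $j$ such that the event $\Omega_1=\{\operatorname{Leb}(\Sigma_{n,j})>0\}$ satisfies $P(\Omega_0\setminus\Omega_1)<\eps$. On $\Sigma_{n,j}$ put $\zeta_t=Z^n_t-q_i$, with the least $i$ satisfying \eqref{excluded}. Elsewhere put $\zeta_t=0$. Then $\zeta$ is progressive and $|\zeta|\le j$. Define
\[
N_t=\int_0^te^{ks}\big(\zeta_s\cdot dW_s-k|\zeta_s|ds\big).
\]
Girsanov's theorem, with the bounded kernel $k1_{\{\zeta\ne0\}}\zeta/|\zeta|$, gives a probability $Q\sim P$ under which $N$ is a martingale. Moreover $\{\langle N\rangle_T>0\}=\Omega_1$.

\medskip\noindent\emph{Step 4. A subsolution that falls quickly.} Fix $\delta$ and $M>3\delta$ with
\[
0<\delta<\min\Big\{\eps,\frac1n,\frac1{3\mu j}\Big\},\qquad
P\Big(\sup_t(U_t+\Lambda_t)>Me^{-kT}\Big)<\eps.
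\]
For $\lambda>0$, build a continuous adapted process $H$ by the rule preceding Proposition \ref{bet}, with $(dN,d\langle N\rangle)$ in place of $(dw,du)$. By the Dambis--Dubins--Schwarz theorem, $N=w_{\langle N\rangle}$ for a Brownian motion $w$ on an extension of $(\Omega,\cF,Q)$. Then $H=h_{\langle N\rangle}$. Since $M$ is absorbing, for every $u>0$,
\[
Q(\Omega_1\cap\{H_T\ne M\})\le Q(0<\langle N\rangle_T<u)+\operatorname{Prob}(h_u\ne M).
\]
By Proposition \ref{bet}, the left side tends to $0$ as $\lambda\to\infty$. As $Q$ is equivalent to $P$ and does not depend on $\lambda$, we can fix $\lambda$ with
\[
P(\Omega_1\cap\{H_T\ne M\})<\eps.
\]

Now put
\[
D_t=e^{-kt}H_t,\qquad S=X^n-D,\qquad\delta'=\delta e^{-kT},\qquad\nu=\beta\vee\tau_n^{\delta'},\qquad\Omega_2=\{\beta<\nu\}.
\]
Then $D\ge\delta'$ and $D_\beta\le2\delta$. Since $\rho_n\le\tau_n^{\delta'}\le\bar\tau$, we have $\Omega_1\subset\Omega_2\subset\Omega_0$. Fix an integer $m\ge n+\lambda e^{kT}j^3$. We claim that
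\begin{equation}\label{sub}
S\text{ is a $g_m$-subsolution on }[\beta,\nu].
\end{equation}

By Proposition \ref{free}, $Z^n$ extends to $(\theta,\tau_n^{\delta'}]$, and there $dX^n=-g_n(t,X^n,Z^n)dt+Z^n\cdot dW+dA$ with $A$ nondecreasing. Write $dH=v\,dN+\lambda I\,d\langle N\rangle$. Here $(v,I)$ equals $(1,1)$ in drift phases, $(\lambda,0)$ in betting phases, and $(0,0)$ after absorption. On $(\beta,\nu]$ we obtain $dS=-b\,dt+\tilde Z\cdot dW+dA$, where
\[
\tilde Z=Z^n-v\zeta,\qquad b=g_n(t,X^n,Z^n)-kD-kv|\zeta|+\lambda Ie^{kt}|\zeta|^2.
\]
The Lipschitz property of $g_n$ gives $b\le g_n(t,S,\tilde Z)+\lambda Ie^{kt}|\zeta|^2$. The last term vanishes unless $I=1$ and $\zeta\ne0$. In that case $\tilde Z$ is the point $q_i$ of \eqref{excluded} and $D\le3\delta$. Hence $\phi(t,S,\tilde Z)\ge2/j-3\mu\delta\ge1/j$, and
\[
\lambda e^{kt}|\zeta|^2\le\lambda e^{kT}j^2\le(m-n)\phi(t,S,\tilde Z).
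\]
So $b\le g_m(t,S,\tilde Z)$ in all cases. The processes $D$, $v$ and $\zeta$ are bounded, which gives the required integrability. This proves \eqref{sub}.

\medskip\noindent\emph{Step 5. The modified stopping time.} Put
\[
\kappa=\inf\{t\ge\beta:S_t\le-\Lambda_t\}\wedge\nu,\qquad
B=\Omega_2\cap\{S_\kappa>-\Lambda_\kappa\},\qquad
\tau'=\kappa1_B+(\tau\vee\kappa)1_{B^c}.
\]
Since $B\in\cF_\kappa$, $\tau'$ is a stopping time. On $B$, right continuity gives $\tau'=\kappa=\nu>\beta$. Off $\Omega_2$ we have $\kappa=\beta$ and $\tau'=\tau$. Therefore $\tau'\in\cC$.

Consider the event on which $\Omega_1$ occurs, $H_T=M$ and $\sup_t(U_t+\Lambda_t)\le Me^{-kT}$. On it the time $t_0=\tau\wedge\rho_n$ lies in $(\beta,\nu]$, and $H$ is constant after $t_0$. So $S_{t_0}\le U_{t_0}-Me^{-kT}\le-\Lambda_{t_0}$. It follows that $\kappa\le\tau$ and that $B$ does not occur, whence $\tau'=\tau$. The part of $\Omega_0$ outside this event has probability less than $3\eps$. This proves the first inequality in \eqref{goal}.

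For the second, let $\sigma\in\cT_\beta$ and $\gamma=\sigma\wedge\kappa\le\sigma\wedge\tau'$. On $\Omega_2$ there are three cases.
\begin{itemize}
\item If $\sigma<\kappa$, then $J^m_\gamma(\tau',\sigma)=U_\sigma\ge X^n_\sigma\ge S_\gamma$.
\item If $\sigma\ge\kappa$ and $B$ occurs, then $\gamma=\tau'=\tau_n^{\delta'}$, so $J^m_\gamma(\tau',\sigma)=L_\gamma\ge X^n_\gamma-\delta'\ge S_\gamma$.
\item If $\sigma\ge\kappa$ and $B$ does not occur, then \eqref{floor} gives $J^m_\gamma(\tau',\sigma)\ge-\Lambda_\kappa\ge S_\gamma$.
\end{itemize}
Since $\Omega_2\in\cF_\beta$, Proposition \ref{basic} and \eqref{sub} give
\[
J^m_\beta(\tau',\sigma)\ge\cE^m_{\beta,\gamma}[S_\gamma]\ge S_\beta\ge X^n_\beta-2\delta\qquad\text{on }\Omega_2.
\]
So $G^m(\tau')\ge X^n_\beta-2\delta$ on $\Omega_2$, and
\[
\Phi(\tau')\le\E[X_\beta-X^n_\beta]+2\delta+P(\Omega_0\setminus\Omega_2)<4\eps.
\]
This completes the proof of \eqref{goal} and of the theorem.
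\end{proof}

\begin{remark}
Under (H$^+$) we have $\beta=\theta$ and $\Omega_0=\{X_\theta>L_\theta\}$. Take $\theta=0$. If $X_0=L_0$, stopping at once is optimal. If $X_0>L_0$, then $\cC$ consists of all strictly positive stopping times. Every one of them can then be made optimal for the maximizer by a change on an event of arbitrarily small probability.
\end{remark}

The next result shows that $\bar\tau$ may have to be changed, and that (H) cannot be omitted. Both examples satisfy all the assumptions of \cite[Theorem 3.2]{Wu} except monotonicity of $L$.

\begin{thm}\label{sharp}
Let $d=T=1$, $\theta=0$, $g=0$, $U\equiv1$ and
\[
L_t=\frac{(1-t)|W_t|}{1+(1-t)|W_t|}.
\]
\begin{itemize}
\item[(i)] If $\phi(t,y,z)=|z|$, saddle points exist, but none has $\bar\tau$ as its first component.
\item[(ii)] If $\phi(t,y,z)=\min\{(t-y)^+,|z|\}$, the game has a value but no saddle point.
\end{itemize}
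\end{thm}

\begin{proof}
In both cases \eqref{normal} holds, and the constraint forces $Z_t=0$ when $Y_t<t$. Fix $0<s<r<1$, and let $Y$ be the smallest constrained supersolution with terminal value $L_r$. Then $Y_r=L_r$. On $\{Y_s<s\}$, the process $Y$ is nonincreasing after $s$ for as long as it stays below $s$. It therefore never reaches $s$, and $L_r<s$ on this event. But $P(L_r\ge s|\cF_s)>0$ a.s., so $Y_s\ge s$ a.s. Now $Y$ is a supermartingale and $R(r,\sigma)\ge L_r$ for every $\sigma$. Theorem \ref{value} thus gives $X_\gamma\ge Y_\gamma\ge s$ for all stopping times $\gamma\le s$. Taking $\gamma=0$ and $\gamma=\bar\tau\wedge s$ and letting $s\uparrow1$, we find
\[
X_0=1,\qquad X_{\bar\tau}=1\ \text{ on }\{\bar\tau<1\}.
\]
In particular, the first component $\tau$ of any saddle point satisfies $J_0(\tau,1)\ge1$.

(i) Saddle points exist by Theorem \ref{main}. For $k\le n$ we have $X^k_{\rho_n}\le L_{\rho_n}+1/n$. Continuity of $X^k$ and $L$ gives $X_{\bar\tau}=L_{\bar\tau}<1$. Hence $\bar\tau=1$ a.s. Since $L_1=0$, we get $J_0(\bar\tau,1)=0$.

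(ii) We show that $J_0(\tau,1)<1$ for every $\tau$. This is clear if $\tau=1$ a.s. Otherwise choose $s<1$ with $P(\tau\le s)>0$, and put
\[
\xi=(L_\tau\vee s)1_{\{\tau\le s\}}+1_{\{\tau>s\}},\qquad Y_t=\E[\xi|\cF_t].
\]
For $t\le s$ we have $Y_t\ge s\ge t$. For $t>s$ we have $Z_t=0$, because $\xi$ is $\cF_s$-measurable. So $Y$ satisfies the constraint. As $L_\tau\le\xi$, it follows that $J_0(\tau,1)\le\E\xi<1$.
\end{proof}

We turn to the equation satisfied by $X$. Constrained BSDEs with one reflecting barrier were studied in \cite{PX2}, with the constraint imposed at almost all times. For the value of the game, it has to be lifted on the set where the minimizer stops.

\begin{thm}\label{rbsde}
Assume (A1) and (A2), with $L$ continuous and $U=U_0+V+\int_0^\cdot Z^U\cdot dW$. Here $Z^U\in H^2$, and $V$ is continuous and adapted with square integrable total variation. Then $X$ is the smallest $Y\in S^2$ for which there are $Z\in H^2$ and nondecreasing $A,K\in S^2$, with $K$ continuous, such that
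\begin{equation}\label{crbsde}
\begin{gathered}
dY=-g(t,Y,Z)dt+Z\cdot dW-dA+dK,\qquad Y_T=L_T,\qquad L\le Y\le U,\\
\int_0^T1_{\{Y_t<U_t\}}\big(dK_t+\phi(t,Y_t,Z_t)dt\big)=0.
\end{gathered}
\end{equation}
\end{thm}

\begin{proof}
By \cite{PX1}, equation \eqref{drbsde} has a square integrable solution whenever a semimartingale of the stated form lies between the barriers. Here $U$ is one. For $f=g_n$, the proof of Proposition \ref{free} shows that the first component of the solution is the continuous process $X^n$. Denote the others by $Z^n$ and $K^{n,\pm}$. After cancelling common jumps, $K^{n,\pm}$ are continuous.

The process $U-X^n$ is a nonnegative continuous semimartingale. By the occupation formula, $Z^n=Z^U$ a.e.\ on $\{X^n=U\}$. By Tanaka's formula, $1_{\{X^n=U\}}d(U-X^n)$ is a nonnegative measure. With $\phi^n_t=\phi(t,X^n_t,Z^n_t)$, this reads
\[
1_{\{X^n=U\}}\big(n\phi^ndt+dK^{n,+}-dK^{n,-}+g(t,U,Z^U)dt+dV\big)\ge0.
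\]
Define continuous processes $K$ and $A^n$, starting at $0$, by
\[
dK=1_{\{X=U\}}\big(|g(t,U,Z^U)|dt+|dV|\big),\qquad
dA^n=n\phi^ndt+dK^{n,+}-dK^{n,-}+dK.
\]
The measure $dK^{n,-}$ is carried by $\{X^n=U\}$, which is contained in $\{X=U\}$. Therefore
\[
dA^n\ge n\phi^n1_{\{X<U\}}dt\ge0.
\]
So $(X^n-K,Z^n,A^n)$ are continuous supersolutions for the fixed generator $g(t,y+K_t,z)$. Proposition \ref{basic}(iv) gives the first line of \eqref{crbsde} for $X$. It also gives $Z^n\to Z$ in $L^1$ and $\E\int_0^T\phi^n1_{\{X<U\}}dt\le C/n$, from which the second line follows.

Let $Y$ be any solution of \eqref{crbsde}, and put $\sigma=\inf\{s\ge t:Y_s=U_s\}\wedge T$. On $[t,\sigma]$ the process $Y$ is a $g_n$-supersolution for every $n$. Moreover $Y_{\tau\wedge\sigma}\ge R(\tau,\sigma)$ for all $\tau\in\cT_t$. Hence $Y_t\ge J_t(\tau,\sigma)$ for all such $\tau$, and $Y_t\ge\overline V_t=X_t$.
\end{proof}

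\begin{remark}\label{nonsemi}
For general $U$, the value need not be a semimartingale, even under the assumptions of \cite[Theorem 3.2]{Wu}. It then solves no reflected BSDE in the usual sense. Take $d=1$, $T=2$, $g=0$, $\phi=|z|$, and
\[
U_t=u(W_{t\wedge1}),\qquad L_t=(t-1)^+U_t,
\]
where $u:\R\to(0,1)$ is continuous and increasing. Constrained supersolutions are nonincreasing, so Theorem \ref{value} gives $X_\theta\ge J_\theta(T,\bar\sigma)\ge U_{\bar\sigma}$. By optional sampling, $P(W_{\bar\sigma\wedge1}\ge W_{\theta\wedge1}|\cF_\theta)>0$ a.s. Thus $X_\theta=U_\theta$ for every $\theta$, that is, $X=U$.

For $u(x)=\frac12+\frac1\pi\arctan(x^{1/3})$ this process is not a semimartingale, because $|W|^{1/3}$ is not one \cite[Section IV.7]{Pr}. For $u(x)=\frac12+\frac1\pi\arctan x$, Theorem \ref{rbsde} applies and $Z_t=u'(W_t)\ne0$ for $t<1$. So the indicator in front of $\phi$ in \eqref{crbsde} is needed.
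\end{remark}

\begin{remark}
The monotone case of \cite{Wu} does not require (H). If $L$ is nondecreasing, then $R(\tau,\sigma)$ is nondecreasing in $\tau$. Under \eqref{normal}, inequality \eqref{epsopt} gives $J_\theta(\bar\tau,\sigma)\ge J^n_\theta(\tau_n^\eps,\sigma)\ge X^n_\theta-C_n\eps$ for all $n$ and $\eps$. By Theorem \ref{value}, $(\bar\tau,\bar\sigma)$ is a saddle point. Thus (H) is not necessary for each individual game, although it cannot be removed from Theorem \ref{main}.
\end{remark}

\begin{remark}
Theorem \ref{main} also applies to optimal stopping. Suppose that \eqref{normal} holds and that $L$ is bounded above, and let $U$ be a constant upper bound. Then $\sigma=T$ is a best reply to every $\tau$. Under (a) or (b), the supremum $\sup_\tau\cE^{g,\phi}_{0,\tau}[L_\tau]$ is therefore attained.
\end{remark}

\end{document}
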